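\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{parskip}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\qv}[1]{\langle #1\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\He}{He}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Strong Invariance Principles with Minimal Look-Ahead\\ for Ergodic Markov Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

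\begin{document}
\maketitle

\begin{abstract}
\noindent
We study Brownian approximations of additive functionals of polynomially ergodic Markov processes in which the Brownian motion at time $t$ may use the process only up to time $t+t^\gamma$. For vector-valued functions with $q$ moments and ergodicity of order $\beta>q/(q-2)$, we show that the optimal exponent of the almost sure error is
\[
\max\Big\{\frac{q+\beta}{q(1+\beta)},\ \min\Big\{\frac1{10},\frac{1-2\gamma}{6}\Big\}\Big\}.
\]
In particular, we obtain the Koml\'os--Major--Tusn\'ady rate $o(T^{1/p})$ for every $p>2$ under a sharp ergodicity condition, with one Brownian motion and with no regeneration or density assumption. This removes the $T^{1/4}$ barrier from a theorem of Pengel and Bierkens. For $p<10$ no look-ahead is needed. For $p\ge10$ the condition $\gamma>1/2-3/p$ is sufficient, and it is necessary whenever the asymptotic variance and third cumulant are non-zero.
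\end{abstract}

\section{Introduction}
Let $X=(X_t)_{t\ge0}$ be a Markov process with invariant distribution $\pi$, let $f$ be an $\RR^d$-valued function on its state space, and write
\[
\bar f=f-\pi(f),\qquad S_T=\int_0^T\bar f(X_s)\,ds .
\]
A strong invariance principle with rate $\psi_T$ provides a standard Brownian motion $W$, on an extension of the probability space, such that
\begin{equation}\label{sip}
|S_T-\Sigma_f^{1/2}W_T|=O(\psi_T)\quad\text{a.s.}
\end{equation}
Here $\Sigma_f$ is the asymptotic covariance matrix. The benchmark is the case of independent and identically distributed summands with $p>2$ moments. There the optimal error is $o(T^{1/p})$, by the work of Koml\'os, Major and Tusn\'ady \cite{kmt}, Major \cite{major} and Einmahl \cite{einmahl}.

This rate has been extended to several kinds of dependence. Berkes, Liu and Wu \cite{blw} obtained it for real functions of i.i.d.\ innovations, and Cuny, Dedecker and Merlev\`ede \cite{cdm} for classes of random iterates. Li and Wu \cite{liwu} recently treated vector-valued functions of i.i.d.\ innovations under a sharp condition on the physical dependence measure, as well as suspension flows. Merlev\`ede and Rio \cite{mr} reached the rate $\log T$ for bounded functions of geometrically ergodic chains with a one-step minorisation. Bashtova and Shashkin \cite{bs1,bs2} obtained optimal rates for processes with i.i.d.\ cycles.

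An ergodic Markov process in continuous time does not come with such cycles. Indeed, a Harris recurrent process need not even be wide-sense regenerative \cite{quglynn}. Pengel and Bierkens \cite[Theorem 4.5]{pb} worked with one-dependent cycles instead. For real $f$ and polynomially ergodic Feller processes with transition densities, they approximated $S$ by a sum of two time-changed Brownian motions, with error
\begin{equation}\label{pbrate}
O\big(\max\{T^{1/4}\log T,\ T^{1/p}\log^2T\}\big),
\end{equation}
and they asked whether the first term can be improved. The later multivariate results for Markov chain Monte Carlo \cite{bv,liqin,pyz} also have exponents of at least $1/4$ when no one-step minorisation is available.

The optimal approximations cited above place no restriction on how $W$ depends on the data. In a dyadic construction, $W_t$ uses observations up to a multiple of $t$. In this paper we answer the question of Pengel and Bierkens, and we determine how much of the future the approximation has to use. Suppose that $\pi(|f|^q)<\infty$ and that $X$ is ergodic of polynomial order $\beta>(p-1)q/(q-p)$, where $2<p<q$. Theorem \ref{main} gives \eqref{sip} in every dimension, with error
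\begin{align*}
&o(T^{1/p})+O(T^{1/10}\log^2T)&&\text{if $W_t$ uses $X$ only up to time $t$,}\\
&o(T^{1/p})+O(T^{(1-2\gamma)/6}\log^2T)&&\text{if $W_t$ uses $X$ up to time $t+t^\gamma$, $\tfrac15\le\gamma\le\tfrac12$.}
\end{align*}
Thus \eqref{pbrate} can be improved without using the future at all, and a look-ahead of $\sqrt t$ always gives $o(T^{1/p})$. Theorem \ref{lower} shows that the exponents $1/10$ and $(1-2\gamma)/6$ cannot be lowered for any skewed functional. Theorem \ref{example} shows that the threshold for $\beta$ is also sharp.

Our proof uses neither regeneration nor the Koml\'os--Major--Tusn\'ady theorem. We approximate $S$ by a continuous martingale and smooth its quadratic variation one scale at a time, by predictable rotations of Gaussian vectors. What is left is a small drift, which an adapted coupling removes.

Section 2 motivates and defines look-ahead. Section 3 contains the assumptions and the martingale embedding. The main results are stated in Section 4 and discussed in Section 5, and Section 6 contains the proofs.

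\section{Motivating Example: Stopping a simulation}
A Monte Carlo run is often terminated at a time $\tau$ chosen from its own output, and such rules are analysed by comparison with Brownian motion \cite{gw}. For a general coupling in \eqref{sip}, the path of $W$ up to $\tau$ may depend on output that is never generated. Moreover, a stopping time of $W$ need not correspond to any rule for stopping $X$. This leads to the following notion.

Let $U$ be a random element that is independent of $X$, and let $\mathcal X_t$ be the completion of $\sigma(U,X_s:s\le t)$. Let $W$ be a process with the law of standard Brownian motion. We call $W$ \emph{non-anticipating} if, for some such $U$, the variable $W_t$ is $\mathcal X_t$-measurable for all $t$. We say that $W$ has \emph{look-ahead} $t^\gamma$ if, for some such $U$,
\[
(W_s)_{s\le t}\ \text{ is }\ \mathcal X_{t+t^\gamma}\text{-measurable for all }t\ge1 .
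\]
We require $W$ to be Brownian only in its own filtration. These are versions of the causal and $\varepsilon$-causal couplings of adapted transport; see Lassalle \cite{lassalle} and Bartl et al.\ \cite{bartl}, who also prove an adapted form of Donsker's theorem.

If $W$ is non-anticipating, every stopping time of $W$ is a randomised stopping time of $X$, and \eqref{sip} compares the two stopped paths. The construction of $W$ depends on the law of $X$, so it is a tool for analysis and not a sampling algorithm.

\section{Martingale embedding in continuous time}
Let $X$ be a time-homogeneous Markov process with right-continuous paths in a Polish space $E$, transition semigroup $(P_t)$ and invariant distribution $\pi$. As in \cite{pb}, it is \emph{polynomially ergodic of order $\beta$} if
\begin{equation}\label{erg}
\sup_A|P_t(x,A)-\pi(A)|\le V(x)(1+t)^{-\beta},\qquad x\in E,\ t\ge0,
\end{equation}
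for a finite function $V$ with $\pi(V)<\infty$.

\begin{assumption}\label{A}
For some $2<p<q<\infty$, the measurable function $f:E\to\RR^d$ satisfies $\pi(|f|^q)<\infty$, and $X$ is polynomially ergodic of order $\beta>(p-1)q/(q-p)$. The last inequality is equivalent to
\[
p<p_*:=\frac{q(1+\beta)}{q+\beta}.
\]
\end{assumption}

An initial distribution $\mu$ is \emph{admissible} if $S$ is defined under $\PP_\mu$, that is, if $\int_0^t|f(X_s)|ds<\infty$ a.s.\ for all $t$. We put
\[
\Sigma_f=\int_0^\infty\big\{\Cov_\pi(f(X_0),f(X_s))+\Cov_\pi(f(X_s),f(X_0))\big\}\,ds .
\]
Throughout we fix $r\in(p,p_*)$, with $r<6$ if $p<6$. Then $r<q$ and $\beta>r-1$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_s$ for the $L^s$ norm. The constant $C$ may change from line to line.

The first step is the martingale approximation of Gordin \cite{gordin}, which we obtain by checking the projection condition of Hannan \cite{hannan}.

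\begin{proposition}\label{gordin}
Under Assumption \ref{A}, the following hold under $\PP_\pi$.
\begin{itemize}
\item[(i)] The series $g(x)=\sum_{k\ge1}\EE_x(S_k-S_{k-1})$ converges in $L^{r-1}(\pi)$. The variables
\[
D_k=S_k-S_{k-1}+g(X_k)-g(X_{k-1})
\]
are stationary martingale differences in $L^r$, and $\EE_\pi D_1D_1^\top=\Sigma_f$.
\item[(ii)] There is $C_0$ such that $\EE_\pi\big(\int_0^m|\bar f(X_s)|ds-C_0m\big)^+\le Cm^{2-r}$ for all $m\ge1$.
\end{itemize}
\end{proposition}

We fix a finite Borel version of $g$. We call $(X,f)$ \emph{normalised} if $\Sigma_f=I$ and $\EE_xD_1D_1^\top$ is invertible on a set of positive $\pi$-measure. The general case will be reduced to this one.

To interpolate the martingale, we reveal each $D_k$ gradually through Gaussian noise. This is the stochastic localisation embedding; see Eldan, Mikulincer and Zhai \cite{emz}. Let $B^1,B^2,\dots$ be independent standard Brownian motions in $\RR^d$, independent of $X$.

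\begin{proposition}\label{embed}
Under Assumption \ref{A} and any $\PP_\mu$, there are a filtration $(\F_t)$ satisfying the usual conditions and a continuous local martingale $M$, with $M_0=0$ and $\qv M_t=\int_0^ta_s\,ds$, that have the following properties.
\begin{itemize}
\item[(i)] Up to null sets, $\F_t\subset\sigma(X_s:s\le t+1)\vee\sigma(B^1,B^2,\dots)$.
\item[(ii)] The path $(M_t-M_{k-1},a_t)_{k-1\le t<k}$ is a measurable function of $(X_s)_{k-1\le s\le k}$ and $B^k$. This function depends on neither $k$ nor $\mu$.
\item[(iii)] Under $\PP_\pi$, $M$ is a martingale and $M_k=D_1+\dots+D_k$. If $(X,f)$ is normalised, there is $c\in(0,1/2]$ with $\EE_\pi\int_0^1\one\{a_t\succeq cI\}\,dt\ge3c$.
\end{itemize}
\end{proposition}

\section{Main Theorems}
We begin with a coupling for continuous martingales, which involves no Markov structure. The parameter $L$ is the look-ahead, and $H$ is the time scale over which the quadratic variation is controlled.

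\begin{proposition}\label{couple}
Let $c\in(0,1/2]$ and $\epsilon=c^2/8$. Let $n\ge3$, $L\le n$ and $H\ge L\log^2n$ be positive integers, with $L$ a power of two, and put $\omega(x)=\epsilon\max\{1,\sqrt{xL/H}\}$. Let $M$ be a continuous local martingale in $\RR^d$ with $M_0=0$ and $\qv M_t=\int_0^ta_s\,ds$. Assume that its filtration $(\F_t)$ satisfies the usual conditions and carries a $2d$-dimensional Brownian motion orthogonal to $M$. Let $\Omega_0$ be the event that
\begin{equation}\label{good}
\|\qv M_t-\qv M_s-(t-s)I\|\le\omega(t-s),\qquad \int_s^t\one\{a_u\succeq cI\}\,du\ge2c(t-s)-c
\end{equation}
for all $0\le s\le t\le n$ with $t-s\le9H$. Let $U$ be uniform and independent of $\F_\infty$.

Then there is a standard Brownian motion $(W_t)_{t\le n}$, independent of $\F_0$, such that $W_t$ is $\F_{t+8L}\vee\sigma(U)$-measurable and
\begin{equation}\label{couplebound}
\PP\Big(\Omega_0\cap\Big\{\sup_{t\le n}|M_t-W_t|>C\sqrt{\log n}\Big\}\Big)\le C\Big(\frac1n+\frac{n^{1/4}L^{1/2}}{H}\Big).
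\end{equation}
The constant $C$ depends only on $c$ and $d$.
\end{proposition}

The next result derives conditions of the form \eqref{good} from ergodicity and moments.

\begin{theorem}\label{bracket}
Let Assumption \ref{A} hold, and let $m\le T$ be powers of two with $m^r\ge T\ge4$. Put $v=1$ if $r\ge6$, and $v=m^{(10-r)/4}\log T$ if $r<6$. Outside an event of $\PP_\pi$-probability at most $C(Tm^{-r}+T^{-1})$, the martingale of Proposition \ref{embed} satisfies
\begin{equation}\label{b1}
\sup_{t\le T}|S_t-M_t|\le Cm,
\end{equation}
and, if $(X,f)$ is normalised, for all $0\le s\le t\le T$,
\begin{align}
\|\qv M_t-\qv M_s-(t-s)I\|&\le C\Big(m^2\log^2T+\sqrt{v(t-s)\log T}+\frac{t-s}{m^{(r-1)(r-2)/r}}\Big),\label{b2}\\
\int_s^t\one\{a_u\succeq cI\}\,du&\ge2c(t-s)-Cm\log T.\label{b3}
\end{align}
\end{theorem}

Together these give our main result.

\begin{theorem}\label{main}
Let Assumption \ref{A} hold, and let the initial distribution be admissible.
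\begin{itemize}
\item[(a)] There is a non-anticipating standard Brownian motion $W$ in $\RR^d$ such that
\[
|S_T-\Sigma_f^{1/2}W_T|=o(T^{1/p})+O(T^{1/10}\log^2T)\quad\text{a.s.}
\]
\item[(b)] For each $\gamma\in[1/5,1/2]$ there is a standard Brownian motion $W$ in $\RR^d$ with look-ahead $t^\gamma$ such that
\[
|S_T-\Sigma_f^{1/2}W_T|=o(T^{1/p})+O(T^{(1-2\gamma)/6}\log^2T)\quad\text{a.s.}
\]
\end{itemize}
In particular, the error $o(T^{1/p})$ is attained by a non-anticipating Brownian motion if $p<10$. If $p\ge10$, it is attained with look-ahead $t^\gamma$ for every $\gamma>1/2-3/p$.
\end{theorem}

The matrix $\Sigma_f$ may be singular, and neither the Feller property nor transition densities are assumed. The next theorem shows that the second exponent in each bound is forced by skewness.

\begin{theorem}\label{lower}
Let $d=1$, let Assumption \ref{A} hold with $p\ge10$, and suppose that $\sigma_f^2:=\Sigma_f>0$. Then $\kappa_f=\lim_{n}n^{-1}\EE_\pi S_n^3$ exists. Suppose that $\kappa_f\ne0$. Let $1/5\le\gamma\le1/2-3/p$ and $\rho=(1-2\gamma)/6$. Then, for every admissible initial distribution, every standard Brownian motion $W$ with look-ahead $t^\gamma$ and every deterministic $\psi_T=o(T^\rho)$,
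\begin{equation}\label{lowerprob}
\PP\Big(\sup_{t\le T}|S_t-\sigma_fW_t|\le\psi_T\Big)\to0 .
\end{equation}
Consequently $\limsup_{T}T^{-\rho}|S_T-\sigma_fW_T|>0$ a.s. For non-anticipating $W$ this holds with $\rho=1/10$.
\end{theorem}

Under these hypotheses, the rate $o(T^{1/p})$ is therefore attainable \emph{if and only if} $\gamma>1/2-3/p$. For $d>1$ the theorem applies to each one-dimensional projection of $f$. A simple example is the process on $\{0,1\}$ that leaves $0$ at rate $1$ and leaves $1$ at rate $2$, with $f(x)=x$. Here $P_t\bar f=e^{-3t}\bar f$, which gives $\sigma_f^2=4/27$ and $\kappa_f=6\pi(\bar f^3)/9=4/81$.

The first exponent is sharp as well, even when arbitrary couplings are allowed. The value $p_*$ is familiar from moment inequalities for mixing sequences \cite{rio}, and lower bounds of this kind are known in discrete time \cite{dmr}. We give a short example in continuous time.

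\begin{theorem}\label{example}
For all $\beta>0$ and $q>2$ there are an irreducible Markov jump process on a countable space, with bounded rates and polynomially ergodic of order $\beta$, and a real $f\in L^q(\pi)$, with the following property. For every $\rho<1/p_*$, every $\sigma\ge0$ and every coupling with a standard Brownian motion $W$,
\[
\limsup_{T\to\infty}T^{-\rho}|S_T-\sigma W_T|=\infty\quad\text{a.s.}
\]
\end{theorem}

\begin{corollary}\label{minimax}
Let $q>2$, $\beta>q/(q-2)$ and $\gamma\ge0$. Consider the exponents $\rho$ for which every polynomially ergodic process of order $\beta$ and every $f\in L^q(\pi)$ satisfy \eqref{sip} with $\psi_T=T^\rho$ and look-ahead $t^\gamma$. Their infimum is
\[
\max\Big\{\frac{q+\beta}{q(1+\beta)},\ \min\Big\{\frac1{10},\frac{1-2\gamma}6\Big\}\Big\}.
\]
\end{corollary}
\begin{proof}
We have $p_*>2$. For the upper bound, let $p\uparrow p_*$ in Theorem \ref{main}. For the lower bound, use Theorem \ref{example}, and apply Theorem \ref{lower} to the two-state process, for which $p$ can be taken arbitrarily large.
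\end{proof}

\begin{remark}
With $q=p+\varepsilon$, our condition reads $\beta>(p-1)(p+\varepsilon)/\varepsilon$. The 2021 preprint of \cite{pb} states \eqref{pbrate} under $\beta>p/\varepsilon+3$. That condition is too weak for \eqref{sip} to hold at the rate \eqref{pbrate}: for $p=3$, $\varepsilon=1$ and $\beta=7$ we have $p_*=32/11<3$, and Theorem \ref{example} applies. A power $1/p$ is lost where H\"older's inequality is used in the proof of Theorem 4.4 of that preprint. With this power restored, the argument requires $\beta>1+p(p+\varepsilon)/\varepsilon$, which is stronger than our condition.
\end{remark}

\section{Discussion and suggestions for further research}
Corollary \ref{minimax} separates two obstructions. Long excursions produce the exponent $1/p_*$, and knowledge of the future does not help against them. Skewness produces the other exponent, which is already present for a two-state process and disappears at look-ahead $\sqrt t$.

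Some questions are not settled here. The upper and lower bounds in the skewed case differ by a factor $\log^2T$. We do not treat the boundary case $p=p_*$, or the best rate for an individual functional with $\kappa_f=0$. We have also not tracked the dependence of the constants on $d$, which matters in the applications of \cite{pyz}.

\section{Proofs}

\subsection{Propositions \ref{gordin} and \ref{embed}}
By \eqref{erg}, the absolute regularity coefficients of $X$ under $\PP_\pi$ are at most $\mathsf b(t)=\pi(V)(1+t)^{-\beta}$. This remains true at integer times when the independent noise $B^k$ is attached to the interval $[k-1,k]$. We use Davydov's inequality, in dual form, and Berbee's lemma.

\begin{lemma}[{see \cite[Chapters 1 and 5]{rio}}]\label{mix}
The following hold under $\PP_\pi$.
\begin{itemize}
\item[(i)] Let $Y\in L^w$ be centred and depend only on times after $u+t$. For $1\le s\le w$, its conditional expectation given the past up to $u$ has $L^s$ norm at most $C\,\mathsf b(t)^{1/s-1/w}\|Y\|_w$. In particular, for $w>2$, the covariance of two variables in $L^w$ separated by time $t$ is at most $C\,\mathsf b(t)^{1-2/w}$ times the product of their norms.
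\item[(ii)] Let $Y_1,\dots,Y_k$ depend on successive time intervals separated by gaps of length at least $t$. On an extended space there are independent $Y_1^*,\dots,Y_k^*$ with the same marginal laws and $\PP(Y_i\ne Y_i^*)\le\mathsf b(t)$.
\end{itemize}
\end{lemma}

\subsubsection{Proof of Proposition \ref{gordin}}
\begin{proof}
(i) Put $Y_k=S_k-S_{k-1}$. Let $\EE^{(j)}$ be conditional expectation given $(X_s)_{s\le j}$, and let $\mathcal P_j=\EE^{(j)}-\EE^{(j-1)}$. By Lemma \ref{mix},
\[
\|\EE^{(j)}Y_{j+k}\|_s\le Ck^{-\beta(1/s-1/q)},\qquad k\ge1,\ 1\le s\le q .
\]
Since $\beta>(r-1)q/(q-r)$, the number $\beta(1/s-1/q)$ exceeds $1$ for $s=r-1$, exceeds $1-1/r$ for $s=r$, and exceeds $1/2$ for $s=2$. The first fact shows that $g\in L^{r-1}(\pi)$ and that $D_j=\sum_{k\ge j}\mathcal P_jY_k$.

Let $\vartheta_k=\|\mathcal P_jY_{j+k}\|_r$, which does not depend on $j\ge1$. Since $r\ge2$, Burkholder's inequality for $\sum_{j=1}^n\mathcal P_jY_{2n}$ gives $\sum_{k=n}^{2n-1}\vartheta_k^r\le C\|\EE^{(n)}Y_{2n}\|_r^r$. By H\"older's inequality,
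\[
\sum_{k=n}^{2n-1}\vartheta_k\le Cn^{1-1/r-\beta(1/r-1/q)} .
\]
This is summable over dyadic $n$. Hence $\sum_k\vartheta_k<\infty$ and $D_1\in L^r$. By orthogonality,
\[
\Big\|S_n-\sum_{j\le n}D_j\Big\|_2^2\le\|\EE^{(0)}S_n\|_2^2+\sum_{j=1}^n\Big(\sum_{k>n-j}\vartheta_k\Big)^2=o(n).
\]
As $\beta(1-2/q)>1$, the integral defining $\Sigma_f$ converges absolutely, and $n^{-1}\EE_\pi S_nS_n^\top\to\Sigma_f$. Thus $\EE_\pi D_1D_1^\top=\Sigma_f$.

(ii) Let $\lambda=m^{(r-1)/(q-1)}$. The integral of $(|\bar f|-\lambda)^+$ over $[0,m]$ has mean at most $Cm\lambda^{1-q}=Cm^{2-r}$. For the bounded part, cut $[0,m]$ into $2k$ equal intervals, where $k=\lceil\lambda m^\delta\rceil$ and $\delta>0$ is small. The integral of $|\bar f|\wedge\lambda$ over each interval is at most $m^{1-\delta}$. By Lemma \ref{mix}(ii), the integrals over the odd intervals can be replaced by independent copies, at a total cost in $L^1$ of at most
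\[
m\lambda\,\mathsf b(m/2k)\le Cm\lambda\,(m^{1-\delta}/\lambda)^{-\beta}\le Cm^{2-r}.
\]
The last inequality holds for small $\delta$ because $\beta(q-r)>(r-1)q$. The sum $Y^*$ of the copies satisfies $\EE\exp(Y^*/m^{1-\delta})\le\exp(2m^\delta\pi(|\bar f|))$, since $e^x\le1+2x$ on $[0,1]$. Therefore $\EE\big(Y^*-(2\pi(|\bar f|)+1)m\big)^+\le me^{-m^\delta}$. The even intervals are treated in the same way.
\end{proof}

\subsubsection{Proof of Proposition \ref{embed}}
\begin{proof}
Let $E_0$ be the set of $x$ for which $D_1$ is well defined, square integrable and centred under $\PP_x$. Then $\pi(E_0)=1$. In this proof we replace $D_k$ by zero when $X_{k-1}\notin E_0$, and we write $\nu_x$ for the law of $D_1$ under $\PP_x$.

Put $\zeta^k_s=sD_k+B^k_s$. Given $(X_u)_{u\le k-1}$, $B^1,\dots,B^{k-1}$ and $(\zeta^k_u)_{u\le s}$, the law of $D_k$ is proportional to
\[
\exp\big(z\cdot\zeta^k_s-s|z|^2/2\big)\,\nu_{X_{k-1}}(dz).
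\]
Let $\hat D^k_s$ and $\Gamma^k_s$ be its mean and covariance. For $s>0$, It\^o's formula gives $d\hat D^k_s=\Gamma^k_s(d\zeta^k_s-\hat D^k_s\,ds)$, and $\zeta^k_s-\int_0^s\hat D^k_u\,du$ is the innovation Brownian motion. As $s\to\infty$ we have $\zeta^k_s/s\to D_k$, so $\hat D^k_s\to D_k$ by martingale convergence. As $s\downarrow0$ we have $\hat D_s^k\to0$ by reverse martingale convergence and Blumenthal's law, because the conditional law of $\zeta^k$ on $[0,1]$ is equivalent to Wiener measure.

For $t=k-1+u$ with $0\le u<1$, put $s=u/(1-u)$ and
\[
M_t=D_1+\dots+D_{k-1}+\hat D^k_s,\qquad a_t=(1-u)^{-2}(\Gamma^k_s)^2 .
\]
Let $(\F_t)$ be the usual augmentation of the conditioning $\sigma$-algebras above. Then $M$ is continuous, and it is a martingale when stopped on leaving a ball. Properties (i), (ii) and the first part of (iii) follow from the construction. The conditional laws are equivalent to $\nu_{X_{k-1}}$, so $a_t$ is invertible whenever the covariance of $\nu_{X_{k-1}}$ is. In the normalised case, $\EE_\pi\int_0^1\one\{a_t\succeq cI\}dt$ therefore has a positive limit as $c\downarrow0$. This completes (iii).
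\end{proof}

\subsection{Proposition \ref{couple}}
In this subsection, constants depend only on $c$ and $d$, and $\F_t=\F_0$ for $t<0$. We use the sub-Gaussian norm $\|Y\|_*=\inf\{y>0:\EE e^{|Y|^2/y^2}\le2\}$. Recall that $\|Y\|_*\le C\sigma$ whenever $\EE e^{z\cdot Y}\le e^{\sigma^2|z|^2/2}$ for all $z\in\RR^d$.

A \emph{Gaussian basis with lag $\lambda$} is a sequence $G=(G_k)_{k\ge1}$, adapted to a filtration $(\G_k)_{k\ge0}$, such that $G_k$ is standard normal in $\RR^d$ and independent of $\G_{k-1}$, and
\[
\F_{k-\lambda}\subset\G_k\subset\F_{k+\lambda},\qquad k\ge0 .
\]
A \emph{clock} is a sequence $h=(h_k)_{k\ge0}$ of random symmetric matrices with $h_0=0$ whose increments $\Delta h_k=h_k-h_{k-1}$ have norm at most $1/2$. Put
\[
Z_k(h,G)=\sum_{j=1}^k(I+\Delta h_j)^{1/2}G_j .
\]
The following lemma replaces one clock by another, with an error that does not accumulate in $k$.

\begin{lemma}\label{exchange}
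Let $G$ be a Gaussian basis with lag $\lambda$, let $s\ge1$ be an integer, and let $\theta\le1/4$. Let $h,h'$ be clocks such that, for all $k$, both $h_k$ and $h'_k$ are $\F_{k-\lambda-4s}$-measurable and
\[
\|\Delta h_k\|\le\theta,\qquad\|\Delta h'_k\|\le\theta,\qquad\|h_k-h'_k\|\le\theta s .
\]
Then there is a Gaussian basis $G'$ with lag $\lambda+4s$ such that
\[
\sup_k\|Z_k(h,G)-Z_k(h',G')\|_*\le C\theta\sqrt s .
\]
\end{lemma}

\begin{proof}
We need a fact from linear algebra. If two matrices $Q,\tilde Q$ of the same size each have $d$ orthonormal columns, then there is an orthogonal matrix $O$, a Borel function of $(Q,\tilde Q)$, with
\begin{equation}\label{frames}
OQ=\tilde Q,\qquad\|O-I\|\le2^d\|Q-\tilde Q\|.
\end{equation}
Indeed, let $O_0=I$, and suppose that $O_{i-1}$ maps the first $i-1$ columns correctly. The $i$th columns of $O_{i-1}Q$ and $\tilde Q$ are unit vectors orthogonal to the first $i-1$ columns of $\tilde Q$. Obtain $O_i$ by composing $O_{i-1}$ with the plane rotation that takes one to the other, or with a reflection if they are opposite. Then $\|O_i-I\|\le2\|O_{i-1}-I\|+\|Q-\tilde Q\|$, and $O=O_d$ satisfies \eqref{frames}.

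Let $\phi_k$ equal $0$ at even multiples of $s$, equal $1$ at odd multiples, and be linear in between. Put $\tilde h_k=h_k+\phi_k(h'_k-h_k)$. Then $\|\Delta\tilde h_k\|\le2\theta$, so $\tilde h$ is a clock. We first pass from $h$ to $\tilde h$. These agree at the points $t_i=2is$.

Fix a block $J=\{t_i+1,\dots,t_{i+1}\}$. Let $A$ be the $d\times d|J|$ matrix with blocks $(I+\Delta h_j)^{1/2}$, $j\in J$, and define $\tilde A$ in the same way from $\tilde h$. Since the clocks agree at both ends of the block,
\[
AA^\top=\tilde A\tilde A^\top=:\Xi\succeq\tfrac12|J|I,\qquad\|A-\tilde A\|\le3\theta\sqrt{|J|}.
\]
Apply \eqref{frames} to $Q=A^\top\Xi^{-1/2}$ and $\tilde Q=\tilde A^\top\Xi^{-1/2}$. This gives an orthogonal $O$ with $\tilde AO=A$ and $\|O-I\|\le C\theta$. All these matrices are measurable for $\F_{t_i-\lambda-2s}\subset\G_{t_i}$. Hence, writing $G_J$ for the stacked vector $(G_j)_{j\in J}$, the vector $\tilde G_J=OG_J$ is standard normal and independent of $\G_{t_i}$. Define
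\[
\tilde\G_k=\G_{t_i}\vee\sigma(\tilde G_j:t_i<j\le k),\qquad t_i\le k<t_{i+1}.
\]
This is a filtration with $\G_{t_i}\subset\tilde\G_k\subset\G_{t_{i+1}}$, and it makes $\tilde G$ a Gaussian basis with lag $\lambda+2s$.

As $\tilde A\tilde G_J=AG_J$, the walks $Z(h,G)$ and $Z(\tilde h,\tilde G)$ coincide at every $t_i$. At $k\in J$ their difference is $(A_k-\tilde A_kO)G_J$, where the subscript $k$ means that the blocks with $j>k$ are set to zero. This matrix is $\G_{t_i}$-measurable, and its norm is at most $\|A-\tilde A\|+\|\tilde A\|\|O-I\|\le C\theta\sqrt s$. So the difference has sub-Gaussian norm at most $C\theta\sqrt s$.

The clocks $\tilde h$ and $h'$ agree at $0$ and at the odd multiples of $s$. Repeat the argument with these points as the $t_i$, starting from $\tilde G$. The blocks have length at most $2s$, and the required inclusion $\F_{t_i-\lambda-2s}\subset\tilde\G_{t_i}$ holds. This yields $G'$.
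\end{proof}

The second lemma is an adapted form of maximal coupling, in the spirit of the maximal agreement couplings of \cite{vollering,mexit}.

\begin{lemma}\label{causal}
Let $\mathcal A$ be a $\sigma$-algebra and let $Y_1,\dots,Y_n$ be random vectors. Suppose that they are i.i.d.\ standard normal and independent of $\mathcal A$ under a probability $\tilde\PP$. Suppose also that $\tilde\PP$ is equivalent to $\PP$, agrees with it on $\mathcal A$, and satisfies $\sup_F|\PP(F)-\tilde\PP(F)|\le\delta$. Let $U$ be an independent uniform variable. Then there are vectors $Y'_k$, measurable for $\mathcal A\vee\sigma(Y_1,\dots,Y_k,U)$, which under $\PP$ are i.i.d.\ standard normal, are independent of $\mathcal A$, and satisfy $\PP(Y'\ne Y)\le2\sqrt\delta$.
\end{lemma}

\begin{proof}
All densities in this proof are conditional on $\mathcal A$ and relative to the standard Gaussian measure $\mathcal N$ or its products. Let $z_k(y_1,\dots,y_k)$ be the density of $(Y_1,\dots,Y_k)$ under $\PP$, with $z_0=1$. Put $z_k^*=\max_{0\le j\le k}z_j$ and $w_k=z_k/z^*_k\le1$. Split $U$ into independent uniform variables $U_0,\dots,U_n$, and let $\tau$ be the first $k$ with $U_0z_k(Y_1,\dots,Y_k)>1$. For $k<\tau$ put $Y'_k=Y_k$. For $k\ge\tau$, use $U_k$ to draw $Y'_k$ from the density proportional to $y\mapsto1-w_k(Y'_1,\dots,Y'_{k-1},y)$.

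Suppose that $(Y'_1,\dots,Y'_{k-1})$ has density $1$. Since $\PP(\tau>k\mid\mathcal A,Y)=1/z_k^*$, the law of $(Y'_1,\dots,Y'_k)$ on $\{\tau>k\}$ has density $w_k$. Hence the law of $(Y'_1,\dots,Y'_{k-1})$ on $\{\tau\le k\}$ has density $\int(1-w_k(\cdot,y))\,\mathcal N(dy)$. This is exactly the normalising constant of the draw. So the law of $(Y'_1,\dots,Y'_k)$ on $\{\tau\le k\}$ has density $1-w_k$, and its total density is $1$. By induction, $Y'$ has the asserted law.

For $0<u<1$, let $F_u=\{1-1/z_n^*(Y)>u\}$. Stopping when $z_k(Y)$ first exceeds $1/(1-u)$ shows that $\tilde\PP(F_u)\le(1-u)\PP(F_u)$. Thus $\PP(F_u)\le\min\{1,\delta/u\}\le\sqrt{\delta/u}$, and $\PP(\tau\le n)=\int_0^1\PP(F_u)\,du\le2\sqrt\delta$.
\end{proof}

\subsubsection{Proof of Proposition \ref{couple}}
\begin{proof}
Write the auxiliary Brownian motion as $(B,B')$. Stop $M$ at the infimum of the times $t\le n$ at which \eqref{good} fails for some $s\in[(t-9H)^+,t]$, or at $n$ if there is none. From then on, continue it with the increments of $B'$. On $\Omega_0$ this does not change $M$ on $[0,n]$. By continuity, and since $2c\le1$, the new martingale satisfies \eqref{good} for all $0\le s\le t$ with $t-s\le9H$. We work with it from now on.

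Put $u_t=\qv M_t-tI$ for $t\ge0$, and $u_t=0$ for $t<0$. For integers $1\le s\le H$ define the delayed averages
\[
h^{(s)}_k=\frac1s\sum_{i=0}^{s-1}u_{k-8s-i}.
\]
Then $h^{(s)}_k$ is $\F_{k-8s}$-measurable, and \eqref{good} gives
\begin{equation}\label{clocks}
\|\Delta h^{(s)}_k\|\le\omega(s)/s,\qquad\|h^{(s)}_k-h^{(s')}_k\|\le\omega(9s')\quad(s\le s'\le H).
\end{equation}

\emph{Step 1: a first Gaussian basis.} We complete the covariance of each increment of $M$ to a predictable value by borrowing part of the next increment. This is a variant of the variance completion used for martingale central limit theorems \cite{bolthausen}. Let
\[
R_k=\tfrac12c^2I+h^{(1)}_k-u_k,\qquad K_k=R_k/c,\qquad k\ge0 .
\]
These matrices are $\F_k$-measurable. Since $\omega(8)\le c^2/2$, we have $0\preceq K_k\preceq cI$. Let $J_k$ consist of the first $c$ units of time in $(k,k+1]$ at which $a_t\succeq cI$. By \eqref{good}, there is enough such time. Define
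\[
\Pi^k_t=\int_0^t\one_{J_k}(s)\Big(K_ka_s^{-1}\,dM_s+(K_k-K_ka_s^{-1}K_k)^{1/2}\,dB_s\Big).
\]
The square root exists because $K_ka_s^{-1}K_k\preceq K_k^2/c\preceq K_k$ on $J_k$. We have $d\qv{\Pi^k}_t=d\qv{\Pi^k,M}_t=\one_{J_k}(t)K_k\,dt$. Thus $\qv{\Pi^k}_\infty=R_k$, and $\Pi^k$ is orthogonal to $M-\Pi^k$. For $k\ge1$ put
\[
N^k_t=M_{t\wedge k}-M_{t\wedge(k-1)}-\Pi^{k-1}_t+\Pi^k_t .
\]
Then $N^k$ is orthogonal to $\Pi^{k-1}$, and
\[
\qv{N^k}_\infty=I+u_k-u_{k-1}-R_{k-1}+R_k=I+\Delta h^{(1)}_k .
\]
The continuous martingale $Y=(\Pi^{k-1},N^k)$ vanishes up to time $k-1$. Its total bracket is bounded, block diagonal and $\F_{k-1}$-measurable. The bounded martingales $\exp(\mathrm iz\cdot Y_t+\frac12z^\top\qv Y_tz)$ therefore show that, given $\F_{k-1}$, the vectors $\Pi^{k-1}_\infty$ and $N^k_\infty$ are independent centred Gaussian vectors, with their brackets as covariances. Consequently
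\[
G_k=(I+\Delta h^{(1)}_k)^{-1/2}N^k_\infty,\qquad\G_k=\F_k\vee\sigma(\Pi^k_\infty)
\]
define a Gaussian basis with lag $1$. Moreover, $Z_k(h^{(1)},G)-M_k=\Pi^k_\infty-\Pi^0_\infty$ has sub-Gaussian norm at most $C$.

\emph{Step 2: smoothing the clock.} For $s=1,2,4,\dots,L/2$ in turn, apply Lemma \ref{exchange} to pass from $h^{(s)}$ to $h^{(2s)}$. Then apply it with $s=L$ to pass from $h^{(L)}$ to $h^{(H)}$. Before the application with parameter $s$, the lag is $4s-3$, so the measurability hypothesis holds. By \eqref{clocks} we may take $\theta=\omega(18s)/s$ for $s<L$, and $\theta=\omega(9H)/L$ for $s=L$. In all cases $\theta\le5\epsilon\le1/4$. Since $H\ge L\log^2n$,
\[
\theta\sqrt s\le\epsilon\big(s^{-1/2}+5/\log n\big)\quad(s<L),\qquad\theta\sqrt s=3\epsilon\quad(s=L).
\]
There are at most $1+\log_2n$ applications, so these errors have a bounded sum. We obtain a Gaussian basis with lag $8L-3$, again denoted by $(G_k,\G_k)$, such that
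\begin{equation}\label{step2}
\sup_k\|M_k-Z_k(h^{(H)},G)\|_*\le C .
\end{equation}

\emph{Step 3: turning the remainder into a drift.} Write $Z_k(h^{(H)},G)=\sum_{j\le k}G_j+\mathcal E_k$, where
\[
\mathcal E_k=\sum_{j=1}^k\Lambda_jG_j,\qquad\Lambda_j=(I+\Delta h^{(H)}_j)^{1/2}-I,
\]
and $\mathcal E_k=0$ for $k\le0$. The matrix $\Lambda_j$ is measurable for $\F_{j-8H}\subset\G_{j-1}$. By \eqref{clocks}, $\|\Lambda_j\|\le\alpha:=\epsilon\sqrt L/H<1$. With $N=\lceil\alpha^{-2}\rceil$, put
\[
\bar{\mathcal E}_k=\frac1N\sum_{i=1}^N\mathcal E_{k-i},\qquad b_k=\bar{\mathcal E}_k-\bar{\mathcal E}_{k-1}=\frac{\mathcal E_{k-1}-\mathcal E_{k-1-N}}N .
\]
Then $b_k$ is $\G_{k-1}$-measurable, $\EE|b_k|^2\le d\alpha^2/N\le d\alpha^4$, and $\|\mathcal E_k-\bar{\mathcal E}_k\|_*\le C\alpha\sqrt N\le C$. By \eqref{step2}, the vectors $Y_k=G_k+b_k$ satisfy
\begin{equation}\label{step3}
\sup_k\Big\|M_k-\sum_{j\le k}Y_j\Big\|_*\le C .
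\end{equation}

\emph{Step 4: removing the drift.} Let
\[
d\tilde\PP=\exp\Big(-\sum_{k\le n}b_k\cdot G_k-\tfrac12\sum_{k\le n}|b_k|^2\Big)\,d\PP .
\]
Successive conditioning shows that $\tilde\PP$ is a probability that agrees with $\PP$ on $\F_0$, and that under $\tilde\PP$ the vectors $Y_1,\dots,Y_n$ are i.i.d.\ standard normal and independent of $\F_0$. The relative entropy of $\PP$ with respect to $\tilde\PP$ is $\frac12\sum_k\EE|b_k|^2$. By Pinsker's inequality, Lemma \ref{causal} applies with $\mathcal A=\F_0$ and $\delta=\sqrt{nd}\,\alpha^2$. It gives vectors $Y'_k$ with $\PP(Y'\ne Y)\le Cn^{1/4}\alpha$.

Put $W_k=\sum_{j\le k}Y'_j$, and interpolate with independent Brownian bridges generated from a separate part of $U$. Then $W$ is a standard Brownian motion independent of $\F_0$, and $W_t$ is measurable for $\G_{\lceil t\rceil}\vee\sigma(U)\subset\F_{t+8L}\vee\sigma(U)$. On each unit interval the brackets of $M$ and $W$ increase by at most $2I$. By the exponential martingale inequality, their oscillations there have sub-Gaussian norm at most $C$. Together with \eqref{step3} and a union bound over $k\le n$, this proves \eqref{couplebound}.
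\end{proof}

\subsection{Proof of Theorem \ref{bracket}}
\begin{proof}
We work under $\PP_\pi$ and cut $[0,T]$ into $T/m$ blocks of length $m$. We have $|M_m|\le\int_0^m|\bar f(X_s)|ds+|g(X_0)|+|g(X_m)|$ and $\pi((|g|-m)^+)\le Cm^{2-r}$. Proposition \ref{gordin}(ii) thus gives $\EE(|M_m|-(C_0+2)m)^+\le Cm^{2-r}$. With $C_1=C_0+3$, the inequalities of Doob and Markov yield
\begin{equation}\label{tails}
\PP\Big(\sup_{t\le m}|M_t|>C_1m\Big)+\PP\Big(\int_0^m|\bar f(X_s)|ds>C_1m\Big)+\pi(|g|>m)\le Cm^{1-r}.
\end{equation}
Since $S_{jm}-M_{jm}=g(X_0)-g(X_{jm})$, a union bound over the blocks proves \eqref{b1}.

Now let $(X,f)$ be normalised. Each coordinate of $M$ is a time-changed Brownian motion, and a Brownian motion stays in $[-x,x]$ up to time $ux^2$ with probability at most $2e^{-u}$. With $y=rdC_1^2m^2\log T$, it follows from \eqref{tails} that
\begin{equation}\label{qvtail}
\PP(\tr\qv M_m>y)\le Cm^{1-r}.
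\end{equation}
The Burkholder--Davis--Gundy inequality gives $\tr\qv M_1\in L^{r/2}$, so $\|\tr\qv M_m\|_{r/2}\le Cm$. Also $\EE\qv M_m=mI$.

Fix a matrix entry. Let $Q_j$ be the increment of this entry of $\qv M$ over the $j$th block, and let $\bar Q_j$ be the point of $[-y,y]$ nearest to $Q_j$. By H\"older's inequality and \eqref{qvtail},
\begin{equation}\label{bias}
|\EE\bar Q_j-\EE Q_j|\le Cm\cdot m^{-(r-1)(r-2)/r}.
\end{equation}
We claim that $\Var\bar Q_j\le Cmv$. If $r\ge6$, then $\beta(1-4/r)>5/3$. By Lemma \ref{mix}(i), the increments of $\qv M$ over unit intervals then have summable covariances, and $\Var\bar Q_j\le\Var Q_j\le Cm$. If $r<6$, put $r'=\min\{r,4\}$. Then
\[
\EE\bar Q_j^2\le y^{2-r'/2}\,\EE|Q_j|^{r'/2}\le Cm\cdot m^{3-r'/2}\log T,
\]
and $3-r'/2\le(10-r)/4$. This proves the claim.

By \eqref{qvtail}, outside an event of probability $CTm^{-r}$ the trace of $\qv M$ increases by at most $y$ on every block, and then $\bar Q_j=Q_j$ for all $j$. By Lemma \ref{mix}(ii), the $\bar Q_j$ with odd $j$ coincide with independent variables outside an event of probability $(T/m)\mathsf b(m)\le CTm^{-r}$. The same holds for even $j$. Apply Bernstein's inequality to each of the at most $T^2$ runs of consecutive blocks. Outside a further event of probability $C/T$, every run of $k$ blocks satisfies
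\[
\Big|\sum_j(\bar Q_j-\EE\bar Q_j)\Big|\le C\big(y\log T+\sqrt{kmv\log T}\big).
\]
The incomplete blocks at the two ends of $[s,t]$ contribute at most $2(y+m)$. With \eqref{bias}, this proves \eqref{b2}.

The integral of $\one\{a_u\succeq cI\}$ over a block lies in $[0,m]$ and has mean at least $3cm$. The same argument shows that its sum over any run of $k$ blocks is at least
\[
3ckm-Cm\big(\log T+\sqrt{k\log T}\big)\ge2ckm-C'm\log T .
\]
This proves \eqref{b3}.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
\begin{proof}
Fix $p_1\in(p,r)$. For $T=2^j$, let $m$ be the least power of two with $m\ge T^{1/p_1}$. Consider the conclusions of Theorem \ref{bracket} for the increments of $S$ and $M$ on $[T,2T]$. By Proposition \ref{embed}(ii), the Markov property and \eqref{erg}, they fail with $\PP_x$-probability at most
\[
C(T^{1-r/p_1}+T^{-1})+V(x)T^{-\beta}.
\]
This is summable in $j$ for every $x$. Hence, for every initial distribution, these conclusions hold almost surely for all large $j$.

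\emph{Reduction to the normalised case.} If $\Sigma_f=0$, then $D_k=0$ under $\PP_\pi$. The preceding argument then applies with $M=0$, and summing \eqref{b1} over $j$ gives $S_T=o(T^{1/p})$. In general, we decompose $f$ along the kernel and the range of $\Sigma_f$ and rescale the second component. In the directions of the kernel we complete $W$ by independent coordinates. We may therefore assume that $\Sigma_f=I$.

By Lemma \ref{mix}(i), $N^{-1}\EE_xM_NM_N^\top=N^{-1}\sum_{k\le N}\EE_xD_kD_k^\top\to I$ in $L^1(\pi)$. So for some integer $N$, this matrix is invertible on a set of positive $\pi$-measure. The process $(X_{Nt})_{t\ge0}$ and the function $\sqrt Nf$ satisfy Assumption \ref{A}. Their additive functional is $S_{Nt}/\sqrt N$ and their first martingale difference is $M_N/\sqrt N$, so they are normalised. It thus suffices to treat normalised pairs, provided that in (b) we obtain look-ahead $c_0t^\gamma$ with $c_0=1/N$.

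\emph{Choice of scales.} For large $T=2^j$ we shall choose a power of two $\ell$, put $n=T/\ell$, and apply Proposition \ref{couple} to
\[
M^j_u=\ell^{-1/2}\big(M_{(T+u\ell)\wedge2T}-M_T\big).
\]
We will always have $m\log T=o(\ell)$, so \eqref{b3} implies the second inequality in \eqref{good}. The first follows if the right side of \eqref{b2} is at most
\begin{equation}\label{need}
\epsilon\max\big\{\ell,\sqrt{(t-s)\ell L/H}\big\}\qquad\text{for }t-s\le\min\{9H\ell,T\}.
\end{equation}

Suppose first that $p<6$, so that $r<6$. Take
\[
\ell\asymp m^2\log^5T,\qquad L=1,\qquad H=\lceil n^{1/4}\log^2T\rceil .
\]
Since $n\le m^{r-2}$, we have $H\le Cm^{(r-2)/4}\log^2T$. Therefore $vH\log T\le Cm^2\log^4T=o(\ell)$ and $Hm^{-(r-1)(r-2)/r}\to0$. All three terms in \eqref{b2} are then $o(\ell)$, which gives \eqref{need}. The right side of \eqref{couplebound} is $O(\log^{-2}T)$, and $\sqrt{\ell\log n}\le Cm\log^3T$.

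Suppose next that $p\ge6$. Put $\rho=(1-2\gamma)/6$, with $\gamma=1/5$ in part (a). Take
\[
\ell\asymp\max\{m^2,T^{2\rho}\}\log^3T .
\]
Let $L$ be the largest power of two with $8L\ell\le c_0T^\gamma$, and let $L=1$ if there is none. In either case $L\ell\ge c_0T^\gamma/16$. In part (a) we have $\ell>T^{1/5}$ for large $T$, so $L=1$. Take $H=\lfloor c_1L\ell/\log T\rfloor$ for a small constant $c_1>0$. Then $L\le n$ and $H\ge L\log^2n$ for large $T$.

Since $r>6$, we have $(r-1)(r-2)/r\ge r/2$, and $m^{r/2}\ge\sqrt T$. The right side of \eqref{b2} is thus at most $C(m^2\log^2T+\sqrt{(t-s)\log T})$. This is bounded by \eqref{need} if $c_1$ is small and $T$ is large. Finally,
\[
\frac{n^{1/4}L^{1/2}}H\le\frac{CT^{1/4}\log T}{\ell^{3/4}(L\ell)^{1/2}}\le CT^{1/4-3\rho/2-\gamma/2}\log^{-5/4}T=C\log^{-5/4}T,
\]
and $\sqrt{\ell\log n}\le C(m+T^\rho)\log^2T$.

In both cases $n$ grows like a power of $T$, and the right side of \eqref{couplebound} is summable in $j$.

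\emph{Construction of $W$.} On a fixed initial interval, let $W$ be independent of $X$. For each large $j$, use fresh auxiliary variables. As the filtration for $M^j$, take the usual augmentation $(\F^j_u)$ of the filtration generated by $\F_{(T+u\ell)\wedge2T}$, the auxiliary variables of all earlier stages, and the auxiliary Brownian motion of stage $j$ up to time $u$. Let $W^j$ be given by Proposition \ref{couple}. With one more independent Brownian motion $B''$, define
\[
W_{T+u\ell}-W_T=\sqrt\ell\,\big(B''_{u\wedge9}+W^j_{(u-9)^+}\big),\qquad0\le u\le n .
\]
This piece is a Brownian motion that is independent of $\F^j_0$ and measurable for $\F_0^{j+1}$. So the pieces are independent, and $W$ is a standard Brownian motion.

Let $t=T+u\ell$. For $u\le9$, the increment $W_t-W_T$ does not involve $X$. For $u>9$, Propositions \ref{couple} and \ref{embed}(i) show that it involves $X$ only up to time $t+(8L-9)\ell+2$. This is at most $t$ if $L=1$, and at most $t+c_0t^\gamma$ otherwise. Thus $W$ has the required look-ahead, and it is non-anticipating in part (a) and whenever $p<6$.

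The delay by nine units changes $W^j$ by at most $C\sqrt{\log n}$ on $[0,n]$, outside an event of probability $C/n$. By \eqref{b1}, \eqref{couplebound} and the Borel--Cantelli lemma, almost surely for all large $j$,
\[
\sup_{T\le t\le2T}|(S_t-S_T)-(W_t-W_T)|\le C\big(m+\sqrt{\ell\log n}\big).
\]
Summing over the dyadic intervals gives the error $O(T^{1/p_1}\log^3T)$ if $p<6$, and $O(\max\{T^{1/p_1},T^\rho\}\log^2T)$ if $p\ge6$. Since $p_1>p$, the theorem follows.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}
We project the first three Hermite polynomials of the approximation error onto the filtration of $W$. The fluctuations of each projection control the drift of the next, while skewness forces a drift in the third.

\begin{proof}
We may assume that $\sigma_f=1$. Note that $r>10$ and $\beta>9$.

\emph{Step 1: conditional moments.} In this step we work under $\PP_\pi$. Since $\beta(1/2-2/r)>1$, Lemma \ref{mix}(i) shows that $\varphi_j(x)=\sum_{k=1}^j(\EE_xD_k^2-1)$ converges in $L^2(\pi)$ to a limit $\varphi$. By the martingale property, for integers $\ell$,
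\[
\EE[M_\ell^2\mid X_0]=\ell+\varphi_\ell(X_0),\qquad\EE[M_\ell^3\mid X_0]=\sum_{j=1}^\ell\EE\big[D_j^3+3D_j\varphi_{\ell-j}(X_j)\mid X_0\big].
\]
Replacing $\varphi_{\ell-j}$ by $\varphi$ costs $o(\ell)$ in $L^1$. With $\kappa=\EE[D_1^3+3D_1\varphi(X_1)]$, another use of Lemma \ref{mix}(i) gives
\begin{equation}\label{condmom}
\|\EE[M_\ell^2\mid X_0]-\ell\|_2\le C,\qquad\|\EE[M_\ell^3\mid X_0]-\kappa\ell\|_1=o(\ell).
\end{equation}
Also $\|M_\ell\|_r\le C\sqrt\ell$ by Burkholder's inequality. Hence
\[
\EE S_\ell^3=\EE M_\ell^3+3\EE\big[M_\ell^2(g(X_0)-g(X_\ell))\big]+O(\sqrt\ell).
\]
In the middle term, replace $M_\ell$ by $M_{\ell-k}-M_k$ with $k=\lfloor\sqrt\ell\rfloor$, at a cost of $o(\ell)$. As $\pi(g)=0$, the covariance inequality shows that the resulting term is $o(\ell)$. So $\kappa_f$ exists and equals $\kappa$.

\emph{Step 2: discretisation.} It suffices to show that $\PP(\sup_{t\le2T}|S_t-W_t|\le\psi)\to0$ along the integers $T$, whenever $\psi=\psi(T)=o(T^\rho)$. We may assume that $\psi\ge T^\rho/\log T$. Then $T\psi^{-r}\to0$, because $\rho\ge1/p>1/r$. Put
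\[
\ell=\lceil2T^\gamma\rceil,\qquad n=\lfloor T/\ell\rfloor,\qquad\eta=4\psi/\sqrt\ell,\qquad z=\sqrt{n/\ell}\asymp T^{3\rho}.
\]
Since $\rho\le\gamma/2$,
\begin{equation}\label{small}
\eta\to0,\qquad\psi^3=o(z),\qquad\eta\sqrt n=4\psi z .
\end{equation}

Using $X_T$ and an additional independent uniform variable, choose an event $F$ such that the law of $X_T$ on $F$ is the minimum of the measures $\mu P_T$ and $\pi$. Then $\PP(F)\to1$ by \eqref{erg}, and the law of $(X_{T+t})_{t\ge0}$ on $F$ is dominated by $\PP_\pi$. Every functional of $X$ below is used only on $F$, so its moments are bounded by the stationary ones. Define
\[
N_k=\ell^{-1/2}\sum_{i=1}^{k\ell}D_{T+i},\qquad B_k=\ell^{-1/2}(W_{T+k\ell}-W_T),
\]
with increments $\xi_k=N_k-N_{k-1}$ and $G_k=B_k-B_{k-1}$. Let $\chi_k$ be the indicator of $F\cap\{\max_{j\le k}|N_j-B_j|\le\eta\}$. The probability that $F$ occurs and $\max_{k\le n}|g(X_{T+k\ell})|>\psi$ is at most $Cn\psi^{1-r}\le CT\psi^{-r}\to0$. It therefore suffices to prove that $\EE\chi_n\to0$.

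Let $\HH_k=\mathcal X_{T+k\ell}\vee\sigma(F)$ and $\WW_k=\sigma(G_1,\dots,G_k)$. The look-ahead condition gives $\WW_k\subset\HH_{k+1}$ for $k\le n$. Thus $\chi_k$ and $R_k:=N_{k+1}-B_k$ are $\HH_{k+1}$-measurable. On $F$ we have $\EE[\xi_{k+2}\mid\HH_{k+1}]=0$. Put
\[
v_k=\EE[\one_F(\xi_{k+2}^2-1)\mid\HH_{k+1}],\qquad w_k=\EE[\one_F\,\xi_{k+2}^3\mid\HH_{k+1}].
\]
By the Markov property and \eqref{condmom}, uniformly in $k$,
\begin{equation}\label{vw}
\|v_k\|_2\le C/\ell,\qquad\|\sqrt\ell\,w_k-\kappa\one_F\|_1\to0 .
\end{equation}
Finally, $\|\one_F\xi_k\|_r\le C$, so that
\begin{equation}\label{maxxi}
\chi_k|R_k|\le\eta+\one_F|\xi_{k+1}|,\qquad\Big\|\one_F\max_{k\le n+1}|\xi_k|\Big\|_r\le Cn^{1/r}\le C\psi .
\end{equation}

\emph{Step 3: a recursion.} Let $\He_0,\dots,\He_3$ be the Hermite polynomials $1$, $x$, $x^2-1$, $x^3-3x$. For $0\le j\le3$ define
\begin{gather*}
x_j(k)=\EE[\chi_k\He_j(R_k)\mid\WW_k],\\
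b_j(k)=x_j(k)-\EE[x_j(k+1)\mid\WW_k],\qquad\Delta_j(k)=x_j(k+1)-\EE[x_j(k+1)\mid\WW_k].
\end{gather*}
Then $\|x_j(k)\|_2\le C$. The sum $\sum_i\binom ji\He_{j-i}(x)\He_i(y)$ depends only on $x+y$; call it $\mathsf p_j(x+y)$. Moreover,
\[
R_k+\xi_{k+2}=R_{k+1}+G_{k+1}.
\]
We compute $\EE[\chi_k\,\mathsf p_j(R_k+\xi_{k+2})\mid\WW_k]$ in two ways. Conditioning first on $\HH_{k+1}$ gives $x_j(k)+y_j(k)$, where
\[
y_0=y_1=0,\qquad y_2(k)=\EE[\chi_kv_k\mid\WW_k],\qquad y_3(k)=\EE[\chi_k(3R_kv_k+w_k)\mid\WW_k].
\]
Alternatively, write $\chi_k=\chi_{k+1}+(\chi_k-\chi_{k+1})$, expand $\mathsf p_j(R_{k+1}+G_{k+1})$, and condition first on $\WW_{k+1}$. Since $\EE[\He_i(G_{k+1})\mid\WW_k]=0$ for $i\ge1$, comparing the two results gives, for $0\le k<n$,
\begin{equation}\label{rec}
b_j(k)=\sum_{i=1}^j\binom ji\EE[\Delta_{j-i}(k)\He_i(G_{k+1})\mid\WW_k]+e_j(k)-y_j(k),
\end{equation}
where $e_j(k)=\EE[(\chi_k-\chi_{k+1})\,\mathsf p_j(R_k+\xi_{k+2})\mid\WW_k]$.

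For a random sequence $y$, write $[y]_s=(\sum_{k<n}\EE|y(k)|^s)^{1/s}$, and put $A_j=[\Delta_j]_2$. By the conditional Cauchy--Schwarz inequality, the sum over $i$ in \eqref{rec} has $[\,\cdot\,]_2$-norm at most $C\sum_{i<j}A_i$. At most one of the differences $\chi_k-\chi_{k+1}$ is non-zero, so \eqref{maxxi} gives
\begin{equation}\label{kill}
[e_j]_1+[e_j]_2\le C\psi^j .
\end{equation}

\emph{Step 4: energy estimates.} We have $\EE x_j(k+1)^2=\EE(x_j(k)-b_j(k))^2+\EE\Delta_j(k)^2$. Summing over $k$ gives
\begin{equation}\label{energy}
A_j^2\le C+2[x_jb_j]_1 .
\end{equation}
For $j=0$ we have $0\le x_0\le1$ and $b_0=e_0$, so $A_0\le C$. For $j=1,2$, decompose
\begin{align*}
x_j(k)={}&\EE[\chi_{k+1}(\He_j(R_k)-\He_j(G_{k+1}))\mid\WW_k]\\
&+\EE[\Delta_0(k)\He_j(G_{k+1})\mid\WW_k]+\EE[(\chi_k-\chi_{k+1})\He_j(R_k)\mid\WW_k].
\end{align*}
When $\chi_{k+1}=1$ we have $|R_k-G_{k+1}|=|N_{k+1}-B_{k+1}|\le\eta$, so the first term is bounded pointwise by $C\eta$. The other two terms have $[\,\cdot\,]_2$-norm at most $C\psi^j$, as in \eqref{kill}. Combining this with \eqref{rec}, \eqref{kill} and \eqref{energy} gives
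\[
A_j^2\le C(\eta\sqrt n+\psi^j)\Big(\sum_{i<j}A_i+[y_j]_2\Big)+C\psi^{2j},\qquad j=1,2 .
\]
By \eqref{small}, $A_1^2\le C\psi z=o(z^2)$. By \eqref{vw}, $[y_2]_2\le Cz/\sqrt\ell$. Hence
\[
A_2^2\le C\psi z\big(\sqrt{\psi z}+z/\sqrt\ell\big)+C\psi^4\le Cz^2\big(\sqrt{\psi^3/z}+\eta\big)+C\psi^4=o(z^2).
\]

\emph{Step 5: conclusion.} Take expectations in \eqref{rec} with $j=3$, and sum over $k$. The left side telescopes to a bounded quantity. Therefore
\[
\Big|\sum_{k<n}\EE y_3(k)\Big|\le C+C\sqrt n\,(A_0+A_1+A_2)+C\psi^3=o(z\sqrt n)=o(n/\sqrt\ell).
\]
On the other hand, \eqref{vw} shows that the sum equals $\kappa\,\ell^{-1/2}\sum_{k<n}\EE\chi_k+o(n/\sqrt\ell)$. Since $\kappa\ne0$ and $\chi_k$ is non-increasing, $\EE\chi_n\le n^{-1}\sum_{k<n}\EE\chi_k\to0$. This proves \eqref{lowerprob}.

If $|S_T-W_T|=o(T^\rho)$ on an event of positive probability, then the same holds there for the running supremum. By Egorov's theorem, a deterministic bound $\psi_T=o(T^\rho)$ then holds for large $T$ on a smaller event of positive probability. This contradicts \eqref{lowerprob}.
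\end{proof}

\subsection{Proof of Theorem \ref{example}}
\begin{proof}
Let $E=\{0,1,2,\dots\}$. For $j\ge1$, the process jumps from $0$ to $j$ at rate $\lambda_j=j^{-2}2^{-j(1+\beta)}$, and from $j$ to $0$ at rate $2^{-j}$. It is reversible, with $\pi(j)=\pi(0)j^{-2}2^{-j\beta}$. Put $f(0)=0$ and $f(j)=2^{j\beta/q}$, so that $\pi(f^q)<\infty$.

Reversibility and the Cauchy--Schwarz inequality give $P_t(0,0)\ge\pi(0)$. Hence, for $j\ge1$,
\[
P_t(0,j)=\int_0^tP_s(0,0)\lambda_je^{-(t-s)2^{-j}}ds\ge\pi(j)\big(1-e^{-t2^{-j}}\big).
\]
The total variation distance from $P_t(0,\cdot)$ to $\pi$ is thus at most $\sum_{j\ge1}\pi(j)e^{-t2^{-j}}\le C(1+t)^{-\beta}$. From state $j$, the process reaches $0$ by time $t/2$ except with probability $e^{-t2^{-j-1}}$. So \eqref{erg} holds with $V(j)=C2^{j\beta}$, which is $\pi$-integrable.

Let $\Theta_k$ be the duration of the $k$th excursion from $0$, and let $Y_k$ be the integral of $f$ over it. These pairs are i.i.d., with $\EE\Theta_1^{1+\beta}<\infty$. Considering the least $j$ with $2^{j(1+\beta/q)}\ge x$ shows that $\PP(Y_1>x)\ge C^{-1}x^{-p_*}\log^{-2}x$ for large $x$. Since $p_*<1+\beta$, we can choose $\rho'$ with $\max\{\rho,1/(1+\beta)\}<\rho'<1/p_*$. By the Borel--Cantelli lemmas, almost surely $Y_k>k^{\rho'}$ infinitely often, while $\Theta_k=o(k^{1/(1+\beta)})$.

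The $k$th excursion ends at a time of order $k$. Up to that time, the oscillations of $W$ over unit intervals are $O(\sqrt{\log k})$ a.s. Under any coupling, the increment of $S-\sigma W$ over this excursion is therefore $Y_k-O(k^{1/(1+\beta)}\sqrt{\log k})$. This exceeds $k^{\rho'}/2$ infinitely often, which proves the theorem.
\end{proof}

\end{document}
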